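# Principal Component Analysis of Random-Order Streams: The Threshold Spectral Ratio Is $\sqrt{\log d}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffling a dataset and reading it once is a standard way to learn at scale, yet the memory that principal component analysis needs in this model has remained undetermined. The difficulty depends on the spectral ratio $R=\lambda_1/\lambda_2$. For worst-case rows in $\mathbb R^d$ arriving in uniformly random order, the best known near-linear-memory guarantee requires $R=\Omega(\log d)$. Oja's algorithm can fail at $R=\Theta(\log d/\log\log d)$, while no lower bound for general algorithms excludes a large constant ratio. We prove that the threshold is $\Theta(\sqrt{\log d})$. More generally, we give a one-pass algorithm that uses $\widetilde O(d+d^2e^{-cR^2})$ bits and attains squared correlation $1-O(1/R)$ with the top eigenvector, with no restriction on the number of heavy rows. We also prove that every algorithm needs $d^2e^{-CR^2}$ bits to attain squared correlation even $1/R$. The algorithm runs a randomly shifted power method on blocks far too short to approximate the covariance. The lower bound shows that each such block can increase the information held in memory by only a constant factor, up to an additive term.

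## 1 Introduction

Computing a top eigenvector is among the most common tasks in machine learning, and in high dimension its bottleneck is memory. The answer has $d$ entries, whereas the covariance matrix has $d^2$. This paper determines when a single pass over a shuffled dataset can work with memory close to the size of the answer.

For streams in arbitrary order, Price and Xun [13] showed that a variant of Oja's algorithm [11] succeeds in near-linear memory once $R=\Omega(\log n\log d)$, where $n$ is the number of rows. Kacham and Woodruff [8] improved this to $\Omega(\log^2d)$, and to $\Omega(\log d)$ when the order is uniformly random. In random order they also handled constant $R$, with error $O(1/\sqrt R)$ and memory $\widetilde O(hd)$. Here $h$ counts the *heavy* rows, which carry at least a $1/(d\operatorname{polylog}d)$ fraction of the squared Frobenius norm. However, $h$ can be as large as $d$, and the memory is then quadratic.

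The known negative results leave a wide gap. The random-order lower bound in [8] concerns error $O(1/R^2)$, so it says nothing about a fixed error at large $R$. The same paper gives an instance with $R=\Theta(\log d/\log\log d)$ on which the algorithm of [13] fails at every fixed learning rate, even in random order. The threshold for general algorithms could therefore lie anywhere between a constant and $\log d$.

We show that it lies at neither end. Normalise $\lambda_2\le 1$ and consider a block containing a fraction $q$ of the stream. Multiplying by its covariance scales the signal by about $qR$. It scales the noise by at most about $\sqrt q$, even if every row is heavy. A block with $q\approx1/R^2$ thus already improves the signal-to-noise ratio by a constant factor. The stream contains about $R^2$ such blocks, for a total gain of $e^{\Theta(R^2)}$. A random start needs a gain of $d$, which suggests the threshold $\sqrt{\log d}$.

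Two obstacles stand between this calculation and an algorithm. First, blocks this short need not concentrate, and a single bad block may cancel all the signal accumulated so far. We add an independent random multiple of the identity to each block. The iterate becomes a polynomial whose coefficients are the products over *all subsets* of blocks, so it suffices that a good subset exists. Second, the signal may sit in so few rows that most blocks miss it. In that case an individual row is already a good starting vector, and a small sketch identifies one.

**Contributions.**

- **An algorithm for all inputs.** We attain error $O(1/R)$ with $\widetilde O(d+d^2e^{-cR^2})$ bits (Theorem 3.1). This lowers the ratio needed for near-linear memory from $\log d$ to $\sqrt{\log d}$, below the known barrier for Oja's algorithm.
- **A matching lower bound.** Every algorithm needs $d^2e^{-CR^2}$ bits, even for weak recovery (Theorem 4.1).
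- **The threshold.** The two bounds determine the trade-off between memory and spectral ratio, up to polylogarithmic factors and the constant in the exponent. In particular, the threshold for near-linear memory is $\Theta(\sqrt{\log d})$ (Corollary 4.3).

## 2 Problem Setting

The input is a nonzero matrix $A\in\mathbb Z^{n\times d}$ with rows $x_1,\dots,x_n$ and entries of magnitude at most $(nd)^{10}$. Its covariance $\Sigma=A^\top A$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and top unit eigenvector $v$. We write
$$P=\mathrm{Id}-vv^\top,\qquad \operatorname{err}(u)=\|Pu\|^2/\|u\|^2 .$$

**Assumption 2.1 (Spectral ratio and random order).** We have $\lambda_1\ge R\lambda_2$ for an integer $2\le R\le d$. The rows arrive once each, in uniformly random order. The algorithm knows $n$, $d$ and $R$.

An algorithm uses $S\ge1$ bits if its state between rows takes at most $2^S$ values. Its output is a function of the final state. For the lower bound we also allow unlimited computation and free access to random bits. Probabilities are over the order and the algorithm's randomness. The letters $c,C$ denote positive absolute constants, and $\widetilde O$ hides powers of $\log(nd)$.

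When analysing the algorithm we rescale so that $\lambda_1=R$ and $\lambda_2\le1$. Write $x_i=a_iv+y_i$ with $y_i\perp v$. Then
$$\sum_ia_i^2=R,\qquad \sum_iy_iy_i^\top\preceq P,\qquad u^\top\Sigma u\le R\langle u,v\rangle^2+\|Pu\|^2. \tag{1}$$
For a set $F$ of rows, let $A_F$ be the corresponding submatrix, $H_F=A_F^\top A_F$ its covariance, and $\mu(F)=\sum_{i\in F}a_i^2$ its *mass*.

## 3 A Spectral Ratio of $\sqrt{\log d}$ Suffices

**Theorem 3.1 (Upper bound).** Under Assumption 2.1, there is an algorithm using $\widetilde O(d+d^2e^{-cR^2})$ bits whose output $\hat u$ satisfies $\operatorname{err}(\hat u)\le C/R$ with probability at least $0.9$.

We describe the algorithm and the statements behind it here. Proofs are deferred to Appendix C.

### 3.1 Seeds and certificates

Most of the work lies in finding a vector whose squared correlation with $v$ is of order $1/R$.

**Definition 3.2 (Seed).** A nonzero vector $u$ is a *$D$-seed* if $R\langle u,v\rangle^2\ge D\|Pu\|^2$.

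One multiplication by a large block turns a seed into an accurate estimate. Its success can be observed through the *certificate*
$$\operatorname{cert}_F(u)=\frac{\|H_Fu\|^2}{u^\top H_Fu},$$
defined whenever the denominator is positive.

**Lemma 3.3 (Certificates).**

(a) For all $F$ and $u$, $\|PH_Fu\|^2\le u^\top H_Fu$. Hence $\operatorname{err}(H_Fu)\le1/\operatorname{cert}_F(u)$. Every nonzero row satisfies $\operatorname{err}(x_i)\le1/\|x_i\|^2$.

(b) If $\mu(F)\ge R/4$ and $u$ is a $16$-seed, then $\operatorname{cert}_F(u)\ge3R/16$.

It therefore suffices to find a low-dimensional subspace that contains a seed.

### 3.2 The algorithm

Let $K=2^{40}$. If $R<200K$, store $\Sigma$ exactly. Otherwise set
$$q=\frac{K^2}{R^2},\qquad k=\min\Big\{\Big\lfloor\frac1{400q}\Big\rfloor,\ 40+\lceil\ln d\rceil\Big\},\qquad p=\lceil de^{-k}\rceil .$$
Then $k\ge40$ and $kq\le1/400$.

A *$q$-block* consists of the next $\mathrm{Bin}(n',q)$ rows, where $n'$ is the number of unread rows. Conditional on the past, it contains each unread row independently with probability $q$. Cut the stream into $q$-blocks $B_1,\dots,B_k$, followed by a $\frac13$-block $E_1$, a $\frac12$-block $E_2$, and the remainder $E_3$. Rows are then assigned to blocks independently. Each lands in a given $E_t$ with probability $(1-q)^k/3\ge0.33$.

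Throughout the pass, keep the longest row $x_{\max}$.

1. **Amplify.** Draw a uniform matrix $U_0\in\{\pm1\}^{d\times1000p}$. Draw $g_1,\dots,g_k$ independently and uniformly from $[-1,1]$, rounded to the nearest multiple of $2^{-7k}$. Compute and keep
$$U_j=(H_{B_j}+\zeta g_j\,\mathrm{Id})\,U_{j-1},\qquad j=1,\dots,k.$$
Do this in parallel for $O(\log nd)$ powers of two $\zeta$, chosen so that one lies between $\sqrt q\,\lambda_1/R$ and $2\sqrt q\,\lambda_1/R$. This is possible because $1\le\lambda_1\le\operatorname{poly}(nd)$ before rescaling.
2. **Sketch.** Compute $GA_{E_1}$, where $G$ is a random sign matrix with $O(\log nd)$ rows.
3. **Scan.** Among the nonzero rows of $E_2$, keep a row $x_*$ maximising $\|GA_{E_1}x\|/\|x\|$.
4. **Certify.** Let $V$ consist of $x_*$, if it exists, and all columns of all the matrices $U_j$. Compute $H_{E_3}V$. From it, find a vector $u\in\operatorname{span}V$ maximising $\operatorname{cert}_{E_3}(u)$. Output $H_{E_3}u$ if this certificate exists and exceeds $\|x_{\max}\|^2$. Otherwise output $x_{\max}$.

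The maximisation in step 4 is a generalised eigenvalue problem involving only $V$ and $H_{E_3}V$.

### 3.3 Finding a seed

Call a row *dominant* if $a_i^2\ge10^{-4}R$. Call it *aligned* if $a_i^2\ge1000/R$, and *diffuse* if it is not aligned. If a dominant row exists, $x_{\max}$ is already accurate. The next two propositions cover the remaining inputs.

**Proposition 3.4 (Aligned signal).** Suppose that no row is dominant and the aligned rows have mass at least $R/2$. Then $x_*$ is a $16$-seed with probability at least $0.97$.

**Proposition 3.5 (Diffuse signal).** Suppose that the diffuse rows have mass at least $R/2$. Consider the run with $\sqrt q\le\zeta\le2\sqrt q$ in rescaled units. With probability at least $0.97$, the column span of some $U_j$ contains a $16$-seed.

For Proposition 3.5, imagine an observer who knows $v$ and skips every block that would harm the iterate. The observer keeps a constant fraction of the blocks and gains a large factor from each. The resulting product is one coefficient of the algorithm's polynomial in $g_1,\dots,g_k$. By anti-concentration, the algorithm matches the observer's growth up to a factor $C^k$. Growth this fast is very unlikely unless some iterate is a seed.

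## 4 Smaller Ratios Require Nearly Quadratic Memory

**Theorem 4.1 (Lower bound).** For all $2\le R\le d$ there is an $n\le d$ with the following property. Suppose that, on every $n\times d$ input satisfying Assumption 2.1, an algorithm outputs a unit vector $\hat u$ with $\langle\hat u,v\rangle^2\ge1/R$ with probability at least $1/2$. Then it uses at least $d^2e^{-CR^2}$ bits.

The hard input is Gaussian noise with a hidden spike $h$, cut into $\Theta(R^2)$ blocks. The proof rests on an inequality for one block. We write $I$ for mutual information in nats.

**Proposition 4.2 (Information growth across a block).** Let $100\ln d\le m\le d/4$ and $0\le\tau\le\frac1{52}\sqrt{m/d}$. Let $h\sim N(0,\mathrm{Id}_d)$, and let $M$ be a finite-valued random variable that may depend on $h$. Let
$$X=\sqrt\tau\,\theta h^\top+Y,$$
where $\theta$ is uniform on $\mathbb S^{m-1}$, $Y$ is an $m\times d$ standard Gaussian matrix, and $\theta$, $Y$ and $(h,M)$ are independent. If $M'$ is a function of $(M,X)$ taking at most $2^S$ values, then for every integer $1\le r\le d$,
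$$I(h;M')\le4I(h;M)+\frac Sr+Cr\sqrt{d/m}.$$

The proof draws $r$ copies of $h$ from its posterior given $(M,X)$. The new state is equally informative about each copy. Were the copies independent, each could receive at most $S/r$ of its information. We bound their dependence by treating their orientation and their Gram matrix separately.

**Corollary 4.3 (Threshold).** For $n\le\operatorname{poly}(d)$, error $o(1)$ is achievable with $\widetilde O(d)$ bits when $R\ge C\sqrt{\log d}$. Error $1/2$ requires $d^{1.9}$ bits when $R\le c\sqrt{\log d}$, and $d^{2-o(1)}$ bits when $R=o(\sqrt{\log d})$.

This follows by substituting these values of $R$ into Theorems 3.1 and 4.1.

## 5 Conclusion and Limitations

We showed that approximating the top eigenvector of a random-order stream takes $d+d^2e^{-\Theta(R^2)}$ bits, up to polylogarithmic factors. The same scale governs both bounds. A fraction $\Theta(1/R^2)$ of the stream amplifies a diffuse signal by a constant factor, and on Gaussian data a small-memory algorithm can do no better.

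Our constants are very large and have not been optimised. We do not determine the constant in the exponent, or the smallest attainable error above the threshold. The algorithm needs the stream length and recovers one eigenvector. Extending the threshold to leading eigenspaces remains open.

## A Extended Related Work

**Worst-case rows.** Frequent Directions [5] needs memory of order $d^2/R$ for a spectral guarantee, and every mergeable summary needs $\Omega(d^2/R^2)$ bits [13]. The closest works are [13] and [8]. From [13] we take the principle that growth certifies correctness, the parallel search over scales, and the fallback to the longest row. From [8] we take block power iteration on a random-order stream and the use of a sketch to rank candidates. Their blocks approximate the covariance spectrally, which is why they store heavy rows. Ours do not. Step 4 returns the top eigenvector of a Nyström approximation, as in [14].

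**Stochastic and online PCA.** The block power method [6, 9] and Oja's algorithm [7] are well understood for independent samples under variance and norm conditions. A single random step size is used in [15] to obtain regret bounds for Oja's algorithm. We draw an independent shift for each block, in order to compete with the best subset of blocks.

**Memory lower bounds.** Dagan, Kur and Shamir [3] prove quadratic bounds for streaming linear-algebra problems through two-party communication. The mergeable-summary bound of [13] divides a message's information among many indistinguishable candidates for the planted vector. Proposition 4.2 applies that idea to dependent posterior copies, and allows the previous state to carry information about the spike.

## B Preliminary Lemmas

### B.1 Standard facts

We write $\mathrm{KL}$ for relative entropy and $\mathcal L(\cdot)$ for a law.

**(F1)** For any $n$ fixed vectors $y$, a random sign matrix $G$ with $t\ge C\log(2n)$ rows satisfies $\frac12\|y\|^2\le\|Gy\|^2/t\le2\|y\|^2$ for all of them, with probability at least $0.99$ [1].

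**(F2)** A polynomial $Z$ of degree at most two in independent signs satisfies $\mathbb EZ^4\le81(\mathbb EZ^2)^2$ [10]. By the Paley–Zygmund inequality, $\Pr(|Z|\ge\frac12|\mathbb EZ|)\ge1/144$.

**(F3)** For $m\le d$, all singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt d$, with probability at least $1-2e^{-t^2/2}$ [4].

**(F4)** If $h,\xi$ are standard Gaussian vectors and $\xi$ is independent of $(h,M)$, then $I(\rho h+\sqrt{1-\rho^2}\,\xi;M)\le\rho^2I(h;M)$. This is entropy decay for the Ornstein–Uhlenbeck semigroup [2].

**(F5)** Let $\pi$ have density proportional to $e^\psi$ on $\mathbb S^{m-1}$. Suppose the Riemannian Hessian of $\psi$ is at most $m-2-b$, with $b>0$. Then $\operatorname{Var}_\pi f\le b^{-1}\mathbb E_\pi\|\nabla f\|^2$, and $W_2^2(\nu,\pi)\le(2/b)\,\mathrm{KL}(\nu\|\pi)$ for every law $\nu$ [2, 12].

### B.2 Anti-concentration

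**Lemma B.1.** Let $f\neq0$ be a polynomial in $k\ge1$ variables that is affine in each variable. Let $\|f\|$ be its largest coefficient in absolute value. For $g$ drawn as in step 1, $|f(g)|\ge2^{-5k}\|f\|$ with probability at least $1-2^{-k}$.

*Proof.* Let $t$ be uniform on $[-1,1]$. For all $\alpha,\beta$ we have $\mathbb E|\alpha+\beta t|^{-1/2}\le2|\beta|^{-1/2}$. If $|\alpha|\ge|\beta|$, then $|\alpha+\beta t|\ge|\alpha|(1-|t|)$, so the expectation is also at most $2|\alpha|^{-1/2}$. Thus
$$\mathbb E|\alpha+\beta t|^{-1/2}\le2\max(|\alpha|,|\beta|)^{-1/2}.$$

Write $f=f_0+g_kf_1$. One of $f_0,f_1$ contains the largest coefficient. By induction, $\mathbb E|f(g)|^{-1/2}\le2^k\|f\|^{-1/2}$ before rounding. Markov's inequality gives $|f(g)|\ge2^{-4k}\|f\|$ with probability at least $1-2^{-k}$. Rounding changes $f(g)$ by at most $k2^k2^{-7k}\|f\|\le2^{-5k}\|f\|$. ∎

### B.3 Entropy identities

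Let $\gamma$ be the standard Gaussian law on $\mathbb R^{d\times r}$.

**Lemma B.2.** Let $T$ be a random $d\times r$ matrix.

(a) Let $Q$ be an independent Haar matrix in $O(d)$. For every law $\pi$ invariant under left multiplication by $O(d)$,
$$\mathrm{KL}(\mathcal L(T)\|\pi)=I(QT;Q)+\mathrm{KL}(\mathcal L(QT)\|\pi).$$

(b) For every fixed matrix $b$,
$$\mathrm{KL}(\mathcal L(T+b)\|\gamma)\le2\,\mathrm{KL}(\mathcal L(T)\|\gamma)+\|b\|_F^2.$$

*Proof.* (a) Both sides equal $\mathbb E\,\mathrm{KL}(\mathcal L(QT\mid Q)\|\pi)$. The left side does so by invariance, and the right side by the chain rule.

(b) We may assume the right side is finite. The shift adds $\langle b,\mathbb ET\rangle+\frac12\|b\|_F^2$ to the relative entropy. This is at most $\frac12\|\mathbb ET\|_F^2+\|b\|_F^2$, and $\frac12\|\mathbb ET\|_F^2\le\mathrm{KL}(\mathcal L(T)\|\gamma)$. ∎

## C Proofs

### C.1 Proof of Lemma 3.3 (certificates)

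Write $A_F=av^\top+Y_F$. Then $\|a\|^2=\mu(F)$, and $\|Y_F\|\le1$ by (1). Put $b=A_Fu$, so that $\|b\|^2=u^\top H_Fu$.

(a) We have $PH_Fu=Y_F^\top b$, whose norm is at most $\|b\|$. Also $\|Px_i\|=\|y_i\|\le1$.

(b) Let $s=\langle u,v\rangle$, which is nonzero. Then $b=sa+Y_Fu$ and
$$\|Y_Fu\|\le\|Pu\|\le\sqrt R\,|s|/4\le\|sa\|/2.$$
So $b\ne0$, and its angle with $sa$ is at most $\pi/6$. Therefore
$$\|H_Fu\|^2\ge\langle v,H_Fu\rangle^2=\langle a,b\rangle^2\ge\tfrac34\mu(F)\|b\|^2\ge\tfrac{3R}{16}\,u^\top H_Fu. \qquad∎$$

### C.2 Proof of Proposition 3.4 (aligned signal)

When no row is dominant, $\mu(E_t)$ has mean at least $0.33R$ and variance at most $\frac14\sum_ia_i^4\le\frac1410^{-4}R^2$. By Chebyshev's inequality,
$$\Pr\big(\mu(E_t)<R/4\big)\le0.01,\qquad t=1,2,3. \tag{2}$$

There are at least $5000$ aligned rows, so $E_2$ contains one except with probability at most $0.67^{5000}$. The matrix $G$ is independent of the vectors $A_{E_1}x$ for $x\in E_2$, so (F1) applies to them. Hence, with probability at least $0.97$, the conclusion of (F1) holds, $E_2$ contains an aligned row, and $\mu(E_1)\ge R/4$.

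Let $u$ be that aligned row, normalised to unit length. Since $\|y_i\|\le1$ and $R\ge1000$, we have $\langle u,v\rangle^2\ge500/R$. Thus
$$\|A_{E_1}u\|\ge\sqrt{\mu(E_1)}\,|\langle u,v\rangle|-1\ge\sqrt{125}-1>10.$$
By (F1) and the choice of $x_*$, the unit vector $u_*=x_*/\|x_*\|$ satisfies $\|A_{E_1}u_*\|^2\ge25$. By (1), $R\langle u_*,v\rangle^2\ge24\ge16\|Pu_*\|^2$. ∎

### C.3 Proof of Proposition 3.5 (diffuse signal)

Write $H_j=H_{B_j}$.

*Step 1: a good subset of blocks exists.* Set $u_0=v$. Call block $j$ *good* if
$$|\langle v,H_ju_{j-1}\rangle|\ge\frac{qR}{16}\,|\langle v,u_{j-1}\rangle|\quad\text{and}\quad H_ju_{j-1}\text{ is a }2^{14}\text{-seed}.$$
Put $u_j=H_ju_{j-1}$ if block $j$ is good, and $u_j=u_{j-1}$ otherwise. Every $u_j$ is then a $2^{14}$-seed.

Let $L_j$ be the mass of the diffuse rows still unread before block $j$. Condition on $B_1,\dots,B_{j-1}$ and suppose $L_j\ge R/4$. Write $u=u_{j-1}$ and $s=\langle u,v\rangle$, so that $\|Pu\|\le\sqrt R\,|s|/128$. Each of the following events fails with conditional probability at most $1/8$.

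(i) $\mu(B_j)\ge qR/8$. The diffuse mass in $B_j$ has mean $qL_j$ and variance at most $1000qL_j/R$. By Chebyshev's inequality, it falls below half its mean with probability at most $16000/K^2$.

(ii) $\sum_{i\in B_j}|a_i\langle y_i,u\rangle|\le qR|s|/16$. By Cauchy–Schwarz and (1), the mean of this sum is at most $q\sqrt R\,\|Pu\|\le qR|s|/128$. Apply Markov's inequality.

(iii) $\|PH_ju\|^2\le16qRs^2$. By Lemma 3.3(a) and (1), the mean of the left side is at most $q\,u^\top\Sigma u\le2qRs^2$. Apply Markov's inequality.

We have
$$\langle v,H_ju\rangle=\mu(B_j)\,s+\sum_{i\in B_j}a_i\langle y_i,u\rangle .$$
So (i) and (ii) give $|\langle v,H_ju\rangle|\ge qR|s|/16$. Together with (iii), this yields
$$R\langle v,H_ju\rangle^2\ge\frac{qR^2}{4096}\|PH_ju\|^2\ge2^{14}\|PH_ju\|^2.$$
Block $j$ is therefore good with conditional probability at least $1/2$.

The expected total mass of $B_1,\dots,B_k$ is at most $kqR\le R/400$. Hence all $L_j$ are at least $R/4$, except with probability $0.01$. Apply the Azuma–Hoeffding inequality to the indicators of the events "block $j$ is good or $L_j<R/4$". It shows that the set $J$ of good blocks has $|J|\ge k/4$, except with total probability $0.01+e^{-k/8}$.

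Let $\Pi$ be the product of the $H_j$ with $j\in J$, later blocks on the left. Since $qR/16=2^{36}\sqrt q$,
$$|v^\top\Pi v|\ge2^{9k}q^{|J|/2}. \tag{3}$$

*Step 2: the starting subspace sees this growth.* Split $U_0$ into $1000$ matrices $G_1,\dots,G_{1000}$ with $p$ columns each. Put
$$z_t=G_tG_t^\top v/p\in\operatorname{span}U_0 .$$
Then $\mathbb Ez_t=v$ and $\mathbb E\|z_t\|^2=1+(d-1)/p\le2e^k$.

Given the blocks, the variables $v^\top\Pi z_t$ are independent quadratic polynomials in signs, each with mean $v^\top\Pi v$. By (F2), except with probability $(143/144)^{1000}<0.001$, some index $t_*$ satisfies
$$|v^\top\Pi z_{t_*}|\ge\tfrac12|v^\top\Pi v|. \tag{4}$$
Take the least such index. It depends only on the blocks and $U_0$.

*Step 3: the random shifts preserve the growth.* Define $z_t^{(0)}=z_t$ and
$$z_t^{(j)}=(H_j+\zeta g_j\mathrm{Id})\,z_t^{(j-1)}\in\operatorname{span}U_j .$$
Given the blocks and $U_0$, the function $f(g)=\langle v,z_{t_*}^{(k)}\rangle$ is affine in each $g_j$. Its coefficient of $\prod_{j\notin J}g_j$ is $\zeta^{k-|J|}\,v^\top\Pi z_{t_*}$.

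By (3), (4) and $\zeta\ge\sqrt q$, we have $\|f\|\ge\frac122^{9k}q^{k/2}$. Lemma B.1 gives, except with probability $2^{-k}$,
$$\langle v,z_{t_*}^{(k)}\rangle^2\ge\tfrac14(256q)^k. \tag{5}$$

*Step 4: growth without a seed is slower.* Let $N_j$ be the event that none of the column spans of $U_0,\dots,U_j$ contains a $16$-seed. Fix $t$. On $N_{j-1}$, the vector $z=z_t^{(j-1)}$ satisfies $z^\top\Sigma z\le17\|Pz\|^2$ by (1).

Condition on $U_0$ and on all blocks and shifts before step $j$. On $N_{j-1}$, Lemma 3.3(a) gives
$$\mathbb E\big[\|Pz_t^{(j)}\|^2\,\big|\,\text{past}\big]\le2q\,z^\top\Sigma z+2\zeta^2\|Pz\|^2\le42q\,\|Pz\|^2 .$$
Since $N_j\subseteq N_{j-1}$, iterating and summing over $t$ gives
$$\mathbb E\Big[\mathbf 1_{N_k}\sum_t\|Pz_t^{(k)}\|^2\Big]\le2000\,(42eq)^k\le2000\,(115q)^k .$$
On $N_k$ we also have $\langle v,z_t^{(k)}\rangle^2\le(16/R)\|Pz_t^{(k)}\|^2\le\|Pz_t^{(k)}\|^2$. By Markov's inequality, outside an event of probability $0.01$, the event $N_k$ implies
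$$\langle v,z_t^{(k)}\rangle^2\le2\cdot10^5\,(115q)^k\quad\text{for every }t.$$
For $k\ge40$ this contradicts (5). Hence
$$\Pr(N_k)\le0.01+e^{-5}+0.001+2^{-40}+0.01<0.03. \qquad∎$$

### C.4 Proof of Theorem 3.1 (upper bound)

If $R<200K$, storing $\Sigma$ is within the claimed memory. Assume $R\ge200K$.

*Accuracy.* By Lemma 3.3(a), the error of the output is at most the reciprocal of the larger of $\|x_{\max}\|^2$ and the best certificate. If a row is dominant, the error is therefore at most $10^4/R$.

Otherwise Proposition 3.4 or Proposition 3.5 applies, and $\operatorname{span}V$ contains a $16$-seed with probability at least $0.97$. By (2), $\mu(E_3)\ge R/4$ with probability at least $0.99$. When both hold, Lemma 3.3(b) shows that the best certificate is at least $3R/16$. The error is then at most $16/(3R)$.

*Memory.* A product $H_FU$ is accumulated by adding $x(x^\top U)$ for each arriving row $x\in F$. The columns of $G$ are drawn as the rows arrive and then discarded. The algorithm stores $O(kp\log nd)$ vectors in $\mathbb R^d$. Their entries are dyadic rationals with $O(k(k+\log nd))$ bits, so all arithmetic during the pass is exact. Finally, $k=O(\log d)$ and
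$$p\le1+d\exp\big(1-R^2/(400K^2)\big). \qquad∎$$

### C.5 Proof of Proposition 4.2 (information growth across a block)

Let $\kappa=I(h;M)$.

*Step 1: coordinates.* Define
$$w=\frac{X^\top\theta}{\sqrt{1+\tau}}=\frac{\sqrt\tau\,h+Y^\top\theta}{\sqrt{1+\tau}},\qquad z=\frac{h-\sqrt\tau\,Y^\top\theta}{\sqrt{1+\tau}}.$$
Then $w$ and $z$ are independent standard Gaussian vectors. With $Y_\perp=(\mathrm{Id}-\theta\theta^\top)Y$,
$$h=\frac{\sqrt\tau\,w+z}{\sqrt{1+\tau}},\qquad X=\sqrt{1+\tau}\,\theta w^\top+Y_\perp . \tag{6}$$
The pair $(\theta,Y_\perp)$ is independent of $(w,z,M)$. In particular, $z$ is independent of $(X,\theta)$.

Given $h$, the state $M$ is independent of $(\theta,Y)$. Hence $I(X,\theta,z;M)=\kappa$, and
$$I(h;M\mid X)\le\kappa,\qquad I(z;X,\theta,M)=I(z;M\mid X,\theta)\le\kappa. \tag{7}$$
By (6) and (F4),
$$I(\theta;M\mid X)\le I(X,\theta;M)=I(w;M)\le\tau\kappa. \tag{8}$$

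*Step 2: posterior copies.* Given $(X,M)$, draw $(\theta_l,z_l)$ for $l=1,\dots,r$ independently from the conditional law of $(\theta,z)$. Set $w_l=X^\top\theta_l/\sqrt{1+\tau}$ and define $h_l$ by (6). Let $\mathbf w,\mathbf z,\mathbf h$ be the $d\times r$ matrices with these columns.

Each pair $(h_l,M')$ has the law of $(h,M')$. Relative entropy to a product measure is superadditive, so
$$r\,I(h;M')\le\mathbb E\,\mathrm{KL}(\mathcal L(\mathbf h\mid M')\|\gamma)=I(\mathbf h;M')+\mathrm{KL}(\mathcal L(\mathbf h)\|\gamma).$$
The first term on the right is at most $S$.

Let $\pi_0$ be the joint law of $r$ conditionally independent draws from $\mathcal L(h\mid X)$, averaged over $X$. It is invariant under $O(d)$, because the law of $(X,h)$ is. By Lemma B.2(a), convexity and (7),
$$I(Q\mathbf h;Q)\le\mathrm{KL}(\mathcal L(\mathbf h)\|\pi_0)\le r\,I(h;M\mid X)\le r\kappa .$$
Applying Lemma B.2(a) again, now with $\pi=\gamma$, gives
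$$r\,I(h;M')\le S+r\kappa+\mathrm{KL}(\mathcal L(Q\mathbf h)\|\gamma). \tag{9}$$

*Step 3: reduction to a Gram matrix.* For a $d\times r$ matrix $T$, put
$$\phi(T)=\|(T^\top T)^{1/2}-\sqrt d\,\mathrm{Id}\|_F .$$
This is the distance from $T$ to the set of matrices with orthogonal columns of length $\sqrt d$, so $\phi$ is $1$-Lipschitz. Also
$$\phi(T)^2\le\|T^\top T-d\,\mathrm{Id}\|_F^2/d. \tag{10}$$

Take a polar decomposition $\mathbf w=O(\mathbf w^\top\mathbf w)^{1/2}$, where $O$ has orthonormal columns. Let $\Gamma$ be the Gram matrix of an independent sample from $\gamma$, and put $\tilde{\mathbf w}=O\Gamma^{1/2}$. The frame $QO$ is uniform and independent of $\Gamma$, so $Q\tilde{\mathbf w}\sim\gamma$. By (10), $\mathbb E\phi(\tilde{\mathbf w})^2\le r(r+1)$.

Let $\mathcal F=(X,M,\theta_1,\dots,\theta_r,\Gamma,Q)$. Compare $\mathcal L(Q\mathbf h\mid\mathcal F)$ with the Gaussian law of mean $\sqrt{\tau/(1+\tau)}\,Q\tilde{\mathbf w}$ and covariance $\mathrm{Id}/(1+\tau)$. These Gaussian laws average to $\gamma$. By convexity, (6), Lemma B.2(b) and (7),
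$$\begin{aligned}\mathrm{KL}(\mathcal L(Q\mathbf h)\|\gamma)&\le\mathbb E\,\mathrm{KL}\big(\mathcal L(\mathbf z+\sqrt\tau(\mathbf w-\tilde{\mathbf w})\mid\mathcal F)\,\big\|\,\gamma\big)\\&\le2r\,I(z;X,\theta,M)+\tau\,\mathbb E\|\mathbf w-\tilde{\mathbf w}\|_F^2\\&\le2r\kappa+2\tau\,\mathbb E\phi(\mathbf w)^2+2\tau r(r+1).\end{aligned} \tag{11}$$
The last line uses $\|\mathbf w-\tilde{\mathbf w}\|_F\le\phi(\mathbf w)+\phi(\tilde{\mathbf w})$.

*Step 4: the posterior of $\theta$.* Call $X$ *regular* if its singular values lie in $[\sqrt d-2\sqrt m,\ \sqrt d+3\sqrt m]$. By (6), $X$ is a standard Gaussian matrix multiplied on the left by $\mathrm{Id}+(\sqrt{1+\tau}-1)\theta\theta^\top$. By (F3) and the bounds on $\tau$ and $m$, it is regular except with probability $2e^{-m/2}$.

For regular $X$ we have $\|X\|^2\le7d$, and the eigenvalues of $XX^\top$ differ by at most $13\sqrt{dm}$.

By (6), the law $\pi_X=\mathcal L(\theta\mid X)$ has density proportional to $e^\psi$, where
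$$\psi(\theta)=\frac{\tau}{2(1+\tau)}\|X^\top\theta\|^2 .$$
For regular $X$, the Hessian of $\psi$ in a unit tangent direction $e$ is
$$\frac\tau{1+\tau}\big(\|X^\top e\|^2-\|X^\top\theta\|^2\big)\le13\tau\sqrt{dm}\le m/4 .$$
So (F5) applies with $b=m/2$. Since $\pi_X$ is symmetric, we obtain
$$\mathbb E_{\pi_X}\theta\theta^\top\preceq\frac2m\mathrm{Id},\qquad W_2^2(\nu,\pi_X)\le\frac4m\mathrm{KL}(\nu\|\pi_X). \tag{12}$$

*Step 5: the Gram matrix.* Given $(X,M)$, couple each $\theta_l$ optimally with a vector $\theta_l'\sim\pi_X$, independently across $l$. Let $\mathbf w'$ have columns $X^\top\theta_l'/\sqrt{1+\tau}$. By (12) and (8),
$$\mathbb E\big[\|\mathbf w-\mathbf w'\|_F^2\,\mathbf 1_{\rm reg}\big]\le7d\cdot r\cdot\frac4m\,I(\theta;M\mid X)\le28r\,\frac dm\,\tau\kappa .$$

Each column of $\mathbf w'$ is marginally standard Gaussian. So each diagonal entry of $\mathbf w'^\top\mathbf w'-d\,\mathrm{Id}$ has second moment $2d$. Given a regular $X$, the $\theta'_l$ are independent, and by (12) each off-diagonal entry has second moment at most $(2/m)(7d)^2$. By (10),
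$$\mathbb E\big[\phi(\mathbf w')^2\,\mathbf 1_{\rm reg}\big]\le2r+98r^2d/m .$$

For irregular $X$, use $\phi(\mathbf w)^2\le\|\mathbf w\|_F^2+rd$. By Cauchy–Schwarz, this event contributes at most $3rd\,(2e^{-m/2})^{1/2}\le r$. Since $\phi$ is $1$-Lipschitz, these three estimates give
$$\mathbb E\phi(\mathbf w)^2\le56r\,\frac dm\,\tau\kappa+Cr^2\frac dm .$$

Substituting into (11) and (9) and dividing by $r$,
$$I(h;M')\le\frac Sr+\Big(3+112\,\frac{\tau^2d}m\Big)\kappa+Cr\,\frac{\tau d}m .$$
Finally, $112\tau^2d/m<1$ and $\tau d/m\le\sqrt{d/m}$. ∎

### C.6 Proof of Theorem 4.1 (lower bound)

Let $k=\lceil C_0R^2\rceil$ for a large absolute constant $C_0$. Put $m=\lfloor d/k\rfloor$ and $n=km$. We may assume that $d$ is large and $m\ge100\ln d$, since otherwise $d^2e^{-CR^2}\le1$ for a suitable $C$. We may also assume $S\le d^2$. Note that $d/2\le n\le d$ and $m\le d/4$.

*The hard input.* Draw $h\sim N(0,\mathrm{Id}_d)$, $\alpha\sim N(0,\mathrm{Id}_n)$ and an $n\times d$ standard Gaussian matrix $Y$, all independently. Put
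$$X=\sigma\alpha h^\top+Y,\qquad \sigma^2=\frac1{104\sqrt{md}} .$$
The input $A$ is $dX$ rounded entrywise to integers and clipped to the allowed range. Clipping occurs with probability $o(1)$. Given $h$, the rows are i.i.d., so presenting them in index order is a random-order stream.

With probability $1-o(1)$, (F3) gives $\|A/d-\sigma\alpha h^\top\|\le4\sqrt d$. With probability $1-o(1)$ we also have
$$\sigma^2\|\alpha\|^2\|h\|^2\ge\sigma^2d^2/4\ge d\sqrt k/416\ge10^4Rd,$$
provided $C_0$ is large enough.

On these events the largest singular value of $A/d$ is at least $96\sqrt{Rd}$, and the second is at most $4\sqrt d$. So Assumption 2.1 holds. The component of $v$ orthogonal to $h$ has norm at most $4\sqrt d/(96\sqrt{Rd})=1/(24\sqrt R)$. A successful output therefore satisfies
$$\langle\hat u,h/\|h\|\rangle^2\ge\frac1{4R}. \tag{13}$$

*Fixing the block norms.* Split $\alpha$ into $k$ consecutive pieces $\alpha^{(j)}$ of length $m$. With probability $1-o(1)$, all of them satisfy $\|\alpha^{(j)}\|^2\le2m$. By averaging, we can fix such norms and the algorithm's random bits so that (13) holds with conditional probability at least $1/3$.

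The directions of the pieces remain uniform and independent of each other and of $(h,Y)$. Block $j$ therefore has the form required by Proposition 4.2, with
$$\tau_j=\sigma^2\|\alpha^{(j)}\|^2\le\tfrac1{52}\sqrt{m/d}.$$

*Comparing information bounds.* Let $M_j$ be the state after block $j$, so that $I(h;M_0)=0$. Apply Proposition 4.2 to each block with $r=\lceil\sqrt S\rceil\le d$. Since $d/m\le2k$,
$$I(h;M_k)\le C\,4^k\sqrt{kS}.$$

For a unit vector independent of $h$, the spherical cap bound gives event (13) probability at most $2e^{-d/(8R)}$. The algorithm attains (13) with probability at least $1/3$. Data processing for relative entropy then gives
$$I(h;M_k)\ge\frac13\Big(\frac d{8R}-\ln2\Big)-\ln2\ge\frac d{48R},$$
where the last step uses $d\ge k\ge C_0R^2$. Combining the two bounds,
$$S\ge\frac{c\,d^2}{R^2k\,16^k}\ge d^2e^{-CR^2}. \qquad∎$$
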